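# Distribution-free stochastic dominance and its price in risk-averse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimization under a second order stochastic dominance constraint when the outcomes are bounded and their distribution is known only through independent observations. The benchmark is a randomized decision. We require the data-driven decision to dominate it, on average over the sample, under *every* distribution. This requirement can be met exactly if the sample size is random. Given the law of the sample size and a tolerance $\tau\ge 0$ in the constraint, we define a radius by an explicit integral. If the integral is finite, we construct a rule that nearly attains the value of a robust dominance problem on the ball of this radius around the true distribution. For finitely many decisions with unrestricted outcomes in $[0,1]$, we prove three converse statements. If the integral diverges, no feasible rule improves on the benchmark. For $\tau=0$, no feasible rule exceeds the limit of the robust values as the radius vanishes. For small radii and tolerances, the radius is optimal up to a constant factor. Its dependence on $\tau$ is of order $\sqrt{\ln(1/\tau)}$ for a fixed sample size, of order $\ln\ln(1/\tau)$ for a geometric one, and bounded for a polynomial tail.

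**Keywords** Robust stochastic dominance · Stochastic dominance constraints · Data-driven optimization · Sequential sampling · Quasianalyticity

**Mathematics Subject Classification (2020)** 90C15 · 90C17 · 60E15 · 62C20 · 62L10

## 1 Introduction

An integrable random variable $X$ *dominates* $Y$ in the second order, written $X\succeq_{(2)}Y$, if no risk-averse expected utility maximizer strictly prefers $Y$ to $X$. This is equivalent to

$$\mathbb E[(\eta-X)_+]\le \mathbb E[(\eta-Y)_+],\quad \eta\in\mathbb R. \tag{1}$$

Dentcheva and Ruszczyński [6] used this relation as a constraint:

$$\text{maximize }\ \mathbb E_P[H(z,\xi)]\quad\text{subject to}\quad G(z,\xi)\succeq_{(2)}Y,\quad z\in Z. \tag{2}$$

Here $\xi$ has distribution $P$, and $Y$ is typically the outcome of the decision now in use. Since $P$ is seldom known, they introduced in [7] *robust stochastic dominance*, which requires (1) under all measures in a set $\mathcal Q$. They derived optimality conditions for the resulting problem, with $\eta$ restricted to an interval $[a,b]$.

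The set $\mathcal Q$ is an input to that theory, and the protection is lost if it misses the true measure. Later work builds $\mathcal Q$ from moment information or from a sample [10,16,18]. The statistical guarantees known to us hold with a prescribed confidence or asymptotically. This applies to sample approximations [12], robust formulations [18], sequential tests of dominance [1], and safe policy improvement [22].

In this paper we ask whether one can have dominance under *all* distributions and still solve (2) almost as well as if $P$ were known. We let the decision depend on a sample, and impose robust dominance over all laws of independent, identically distributed observations. Outcomes lie in $[0,1]$, the benchmark decision is drawn from a distribution $\pi$, and expectations include the randomness of the sample. The guarantee therefore concerns the adoption of a procedure, before the data are seen.

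The answer depends on the law of the sample size $N$, through the quantities

$$R_n=\int_n^\infty\sqrt{\ln\frac{K}{\max\{\mathbb P(N\ge t),\,\tau\}}}\ \frac{dt}{t^{3/2}}. \tag{3}$$

Here $\tau\ge0$ is the permitted violation of (1) on $[a,b]$, and $K$ bounds the densities, with respect to $\pi$, of the randomized decisions with which we compete.

If (3) is finite, we construct a rule that is feasible under every distribution and nearly attains the value of the robust problem on a ball of radius $O(R_N)$ around the true measure (Theorem 1). In particular, an expected sample size of $n+\frac12$ gives $\tau=0$ with a radius of order $\sqrt{\ln(Kn)/n}$. For concave problems in finite dimension, under a Slater condition and with a benchmark that has a uniform component, this solves the interval version of (2) up to $O(\sqrt{\ln n/n})$. We make no claim about computational cost.

For finitely many decisions with unrestricted outcomes we prove the following converses. They allow data-dependent stopping, with $\mathbb P(N\ge t)$ replaced by a bound uniform in $P$.

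- If $\tau=0$, decisions outside the support of $\pi$ can never be used. If, in addition, (3) diverges, nothing can be gained under any distribution (Theorem 2).
- If $\tau=0$, the supremum of the attainable gains equals the limit of the robust values as the radius vanishes (Theorem 3). Robust dominance thus describes exactly what can be secured from data. For $a=0$ the limit is zero unless some outcome has an atom at $0$.
- For small radii and tolerances, (3) is optimal up to a constant factor (Theorem 4).

The law of $N$ can also be read as a discount sequence. In these finite models, exact dominance precludes any gain under a finite horizon or geometric discounting. It permits a gain under polynomial discounting, unless the benchmark is deterministic.

Several ideas come from other areas. Dantzig [4] and Stein [21] showed that a random sample size can make an exact requirement on a test attainable, and Lehmann [15] used analyticity to rule out nontrivial unbiased tests. The closest work concerns Bernoulli factories. In simple two-decision examples, the existence of some exactly feasible rule can be deduced from Keane and O'Brien [13], and its impossibility under exponential tails from Nacu and Peres [17]. Dughmi et al. [8] used such factories to satisfy incentive constraints exactly. These works do not give the threshold or the radius (3). Our construction combines random truncation [20] with symmetrization, as in [14,17]. The converse adapts the propagation of smallness for Bernstein quasianalytic functions [3] to the slower complex growth of probabilities of sample events. For a *single* expectation constraint, one observation already permits an improvement under every distribution [2]. The obstruction studied here arises because dominance is a partial order.

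We write $\delta_z$ for the unit mass at $z$ and $\hat P_n$ for the empirical measure of $\xi_1,\dots,\xi_n$. Inequalities between measures hold setwise, and $|\nu|\le c\pi$ means $-c\pi\le\nu\le c\pi$. The symbols $C_0,C_1,C_2$ denote absolute constants.

## 2 Distribution-free stochastic dominance

Let $Z$ and $\Xi$ be measurable spaces, the $\sigma$-algebra of $Z$ being countably generated. Let $G,H:Z\times\Xi\to[0,1]$ be measurable, and let $\mathcal P$ be the set of all probability measures on $\Xi$. We fix numbers $0\le a<b\le1$ and a probability measure $\pi$ on $Z$.

For $P\in\mathcal P$ we set

$$F_P(z,\eta)=\mathbb E_P[(\eta-G(z,\xi))_+],\qquad M_P(z)=\mathbb E_P[H(z,\xi)].$$

A *randomized decision* is a probability measure $\sigma$ on $Z$. Its excess shortfall and its gain over the benchmark are

$$\Delta_P(\sigma,\eta)=\int F_P(z,\eta)\,(\sigma-\pi)(dz),\qquad \Gamma_P(\sigma)=\int M_P(z)\,(\sigma-\pi)(dz).$$

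We call $\sigma$ *feasible under* $P$ if $\Delta_P(\sigma,\eta)\le0$ for all $\eta\in[a,b]$. For $[a,b]=[0,1]$ this is the full relation (1).

Let $\xi_0,\xi_1,\xi_2,\dots$ be independent with law $P$. The element $\xi_0$ determines the outcome, and the others may be observed.

**Definition 1** A *rule* is a random pair $(N,\hat z)$, where $N\ge0$ is an integer, finite almost surely under every $P$, and $\hat z\in Z$. The conditional probability of $\{N=n,\ \hat z\in B\}$, given $\xi_0,\xi_1,\dots$, is a kernel $q_n(\xi_1,\dots,\xi_n;B)$ that does not depend on $P$. We denote by $\sigma_P$ the law of $\hat z$ under $P$.

**Definition 2** For $\tau\in[0,1)$, a rule is *$\tau$-safe* if

$$\Delta_P(\sigma_P,\eta)\le\tau\quad\text{for all }\eta\in[a,b]\text{ and all }P\in\mathcal P.$$

It is *safe* if it is $0$-safe.

Put $Y=G(\bar z,\xi_0)$, where $\bar z$ is drawn independently from $\pi$. For $[a,b]=[0,1]$, safety means that $G(\hat z,\xi_0)$ dominates $Y$ robustly over all the sampling laws. The convexity and boundedness assumptions on $\mathcal Q$ made in [7] are not needed to define this relation.

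There is also a dynamic interpretation. Suppose that in period $n=0,1,\dots$ a policy chooses $z_n$ on the basis of $\xi_1,\dots,\xi_n$ and receives $G(z_n,\xi_{n+1})$. Let $w_n\ge0$ be discount weights with sum one. If $N$ has law $w$ and is independent of everything else, then $(N,z_N)$ is a rule. For $[a,b]=[0,1]$ it is safe exactly when

$$\sum_{n\ge0}w_n\,\mathbb E_P\big[u(G(z_n,\xi_{n+1}))\big]\ge\mathbb E_P[u(Y)]$$

for all $P$ and all concave nondecreasing $u:\mathbb R\to\mathbb R$. Constraints of this type, with a known model, appear in [11].

**Proposition 1** *If $P,Q\in\mathcal P$ and $Q\ge pP$ for some $p\in(0,1]$, then for every rule and every measurable $B\subset Z$,*

$$\sigma_Q(B)\ge\mathbb E_P\big[p^N\mathbb 1_{\{\hat z\in B\}}\big].$$

*Proof* Integrate $q_n(\cdot\,;B)$ with respect to both sides of $Q^{\otimes n}\ge p^nP^{\otimes n}$, and sum over $n$. □

## 3 The robust problem and its radius

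Fix $K\ge2$, and let $\mathcal S$ be the set of randomized decisions $\sigma\le K\pi$. We define the pseudometrics

$$d_z(P,Q)=\max\Big\{\sup_{0<\eta\le1}\frac{|F_P(z,\eta)-F_Q(z,\eta)|}{\eta},\ |M_P(z)-M_Q(z)|\Big\},$$

$$d(P,Q)=\sup_{\mu\in\mathcal S}\int d_z(P,Q)\,\mu(dz).$$

If $Z$ is finite and $K\pi(z)\ge1$ on the support of $\pi$, then $\mathcal S$ consists of all randomized decisions on this support, and $d$ is the maximum of $d_z$ over it.

Put $\mathcal Q_r(P)=\{Q\in\mathcal P: d(P,Q)\le r\}$. We measure the performance of rules against the following problem with a robust dominance constraint:

$$\begin{aligned}&\text{maximize}&&\inf_{Q\in\mathcal Q_r(P)}\Gamma_Q(\sigma)\\&\text{subject to}&&\Delta_Q(\sigma,\eta)\le0,\quad \eta\in[a,b],\ Q\in\mathcal Q_r(P),\\&&&\sigma\in\mathcal S.\end{aligned} \tag{4}$$

Its optimal value is denoted by $v_r(P)$. Since $\pi$ is feasible, $0\le v_r(P)\le1$. The value is nonincreasing in $r$, and $v_0(P)$ is the optimal gain over $\mathcal S$ when $P$ is known.

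**Proposition 2** *The following statements hold.*

(i) *For $\sigma\in\mathcal S$ and $\eta\in[0,1]$,*

$$|\Delta_P(\sigma,\eta)-\Delta_Q(\sigma,\eta)|\le2\eta\,d(P,Q),\qquad|\Gamma_P(\sigma)-\Gamma_Q(\sigma)|\le2d(P,Q).$$

(ii) *If some $\tilde\sigma\in\mathcal S$ satisfies $\Delta_P(\tilde\sigma,\eta)\le-\gamma\eta$ on $[a,b]$, with $\gamma>0$, then $v_r(P)\ge v_0(P)-2r-2r/\gamma$.*

(iii) *The space $(\mathcal P,d)$ is separable, and $d(\hat P_n,P)\to0$ almost surely under $P$.*

*Proof* Part (i) holds because $\sigma$ and $\pi$ belong to $\mathcal S$. In (ii) we may assume that $s=2r/\gamma\le1$. If $\sigma\in\mathcal S$ is feasible under $P$, then $(1-s)\sigma+s\tilde\sigma$ is feasible in (4), by (i). Its objective value is at least $\Gamma_P(\sigma)-s-2r$.

The function $\eta\mapsto F_P(z,\eta)/\eta$ extends continuously to $\eta=0$. Together with $M_P(z)$, it defines an element of the separable space $\mathcal L_1(\pi;\mathcal C([0,1])\times\mathbb R)$. As $d\le K\int d_z\,\pi(dz)$, separability follows.

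The functions $x\mapsto(\eta-x)_+/\eta$ and $x\mapsto x$ are monotone and map $[0,1]$ into itself. Hence $d_z(P,Q)$ does not exceed the larger of two Kolmogorov distances: that between the laws of $G(z,\xi)$ under $P$ and $Q$, and that between the laws of $H(z,\xi)$. The Glivenko–Cantelli theorem, Fubini's theorem and bounded convergence now give $d(\hat P_n,P)\to0$. □

The suprema defining $d$ can be restricted to rational $\eta$ and to a countable subset of $\mathcal S$ that is dense in total variation. Distances involving empirical measures are therefore measurable.

The next estimate holds for every sample, however atypical it is.

**Lemma 1** *Fix $2m$ points of $\Xi$ and arrange them in a uniformly random order. Then for all $h>0$,*

$$\mathbb P\big(d(\hat P_m,\hat P_{2m})>h\big)\le5Ke^{-mh^2}.$$

*Proof* We use the argument of Gnedenko and Korolyuk [9]. Fix $z$ and sort the points by the value of $G(z,\cdot)$, breaking ties in a fixed way. Mark a point $+1$ if it falls in the first half of the random order, and $-1$ otherwise. The partial sums $S_i$ of the marks form a uniformly distributed bridge of length $2m$. By the reflection principle, for integers $1\le l\le m$,

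$$\mathbb P\big(\max_iS_i\ge l\big)=\binom{2m}{m+l}\Big/\binom{2m}{m}=\prod_{i=1}^l\Big(1-\frac l{m+i}\Big)\le e^{-l^2/(2m)}.$$

The Kolmogorov distance between the laws of $G(z,\cdot)$ under $\hat P_m$ and $\hat P_{2m}$ is at most $\max_i|S_i|/(2m)$. The same reasoning applies to $H$. Omitting the arguments of $d_z$ and $d$, we obtain $\mathbb P(d_z>h)\le4e^{-2mh^2}$, and hence

$$\mathbb E\,e^{md_z^2}\le1+\int_0^\infty4e^{s}e^{-2s}\,ds=5.$$

Jensen's inequality gives $e^{md^2}\le K\int e^{md_z^2}\,\pi(dz)$. Markov's inequality completes the proof. □

Let $w=(w_n)_{n\ge0}$ be a probability distribution, and let $\tau\in[0,1)$. For real $t\ge0$ we define

$$T(t)=\sum_{n\ge t}w_n,\qquad T_\tau(t)=\max\{T(t),\tau\}.$$

In accordance with (3), we put $R_0=\infty$ and

$$R_n=\int_n^\infty\sqrt{\ln\frac K{T_\tau(t)}}\ \frac{dt}{t^{3/2}}\quad(n\ge1),\qquad W(r)=\sum_{n:\,R_n\le r}w_n.$$

Either all $R_n$ are infinite, or $R_1<\infty$ and $R_n\downarrow0$. The second case always occurs when $\tau>0$.

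## 4 Safe rules: sufficient conditions

The rule below solves the robust problem around the empirical measure. It then cancels, in expectation, the contribution of those samples for which the ambiguity set may miss $P$. The cancellation takes place when a larger sample happens to be available.

**Theorem 1** *Assume that $R_1<\infty$. Let $\varepsilon\in(0,1)$ and*

$$r_n=C_0\Big(R_n+\sqrt{\ln(2/\varepsilon)/n}\Big).$$

*There exists a $\tau$-safe rule, whose sample size has law $w$ and is independent of the observations, such that*

$$\Gamma_P(\sigma_P)\ge(1-\varepsilon)\sum_{n\ge1}w_n\,v_{r_n}(P)-\tau\quad\text{for all }P\in\mathcal P. \tag{5}$$

*Proof* Put $\delta=\varepsilon/3$.

*Step 1: an event on which the ambiguity set contains $P$.* For $n\ge1$ write $n_j=2^jn$ and define

$$h_{n,j}=\Big(\frac2{n_j}\ln\frac{5K^22^j}{\delta\,T_\tau(n_j)}\Big)^{1/2},\qquad\rho_n=\sum_{j\ge1}h_{n,j}.$$

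We have

$$h_{n,j}\le2\sqrt{\frac{\ln(K/T_\tau(n_j))}{n_j}}+\sqrt{\frac{2(j+4)\ln(2/\varepsilon)}{2^jn}}.$$

Since $T_\tau$ is nonincreasing and $\int_{n_j}^{2n_j}t^{-3/2}dt\ge\frac12n_j^{-1/2}$, the first terms sum to at most $4R_n$. Thus $4\rho_n\le r_n$ for a suitable absolute constant $C_0$.

Consider the inequalities

$$d(\hat P_{n_{j-1}},\hat P_{n_j})\le h_{n,j},\quad j=1,2,\dots \tag{6}$$

Let $A_n$ be the event that all of them hold, and let $B_{n,j}$ be the event that the $j$th is the first to fail. The event $B_{n,j}$ depends only on $\xi_1,\dots,\xi_{n_j}$. By Lemma 1, for any values of these observations, the fraction of their permutations for which $B_{n,j}$ occurs is at most

$$5K\exp(-n_{j-1}h_{n,j}^2)=\delta\,2^{-j}\,T_\tau(n_j)/K. \tag{7}$$

By exchangeability, $\mathbb P_P(A_n)\ge1-\delta$ for every $P$. The triangle inequality and Proposition 2(iii) yield

$$d(\hat P_n,P)\le\rho_n\quad\text{almost surely on }A_n. \tag{8}$$

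*Step 2: the robust decision.* Let $Q_1,Q_2,\dots$ be dense in $(\mathcal P,d)$. For all $n$ and $i$, choose a feasible solution $\sigma_{n,i}$ of (4) with center $Q_i$ and radius $2\rho_n$, whose objective value is at least $(1-\delta)v_{2\rho_n}(Q_i)$. Define $\hat\sigma_n=\sigma_{n,i}$, where $i$ is the first index with $d(\hat P_n,Q_i)\le\rho_n$. This choice is measurable.

By (8), almost surely on $A_n$ we have

$$P\in\mathcal Q_{2\rho_n}(Q_i)\subset\mathcal Q_{r_n}(P).$$

Consequently, almost surely on $A_n$,

$$\Delta_P(\hat\sigma_n,\eta)\le0\ \text{ for all }\eta\in[a,b],\qquad\Gamma_P(\hat\sigma_n)\ge(1-\delta)v_{r_n}(P). \tag{9}$$

*Step 3: the corrections.* Put $D_0=0$ and $D_n=\hat\sigma_n-\pi$ for $n\ge1$. These signed measures have total mass zero, and $-\pi\le D_n\le K\pi$.

Let $D_{n,j}$ be the average of $\mathbb 1_{B_{n,j}}D_n$ over all permutations of $\xi_1,\dots,\xi_{n_j}$. It also has total mass zero. By (7) and exchangeability,

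$$|D_{n,j}|\le\delta\,2^{-j}\,T_\tau(2^jn)\,\pi,\qquad\mathbb E_P[D_{n,j}]=\mathbb E_P[\mathbb 1_{B_{n,j}}D_n]. \tag{10}$$

The first relation holds for every sample.

*Step 4: the rule.* Draw $N$ from $w$, observe $\xi_1,\dots,\xi_N$, and form

$$\Pi=\pi+(1-\delta)\bigg[D_N-\sum_{n\ge1}w_n\sum_{j\ge1:\ 2^jn\le N}\frac{D_{n,j}}{T_\tau(2^jn)}\bigg]. \tag{11}$$

All terms are functions of the available observations. By (10), the double sum lies between $-\delta\pi$ and $\delta\pi$. Also, $\pi+(1-\delta)D_N\ge\delta\pi$. Hence $\Pi$ is a probability measure, and we draw $\hat z$ from it.

We take expectations in (11), using the independence of $N$, relation (10), and the identity $\sum_j\mathbb 1_{B_{n,j}}=1-\mathbb 1_{A_n}$. All series converge absolutely, and we obtain

$$\sigma_P=\pi+(1-\delta)\sum_{n\ge1}w_n\,\mathbb E_P[\mathbb 1_{A_n}D_n]+\nu_P, \tag{12}$$

where

$$\nu_P=(1-\delta)\sum_{n\ge1}w_n\sum_{j\ge1}\Big(1-\frac{T(2^jn)}{T_\tau(2^jn)}\Big)\mathbb E_P[D_{n,j}].$$

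A term of this sum can be nonzero only if $T_\tau(2^jn)=\tau$. Therefore $|\nu_P|\le\delta\tau\pi$, by (10).

Integrating $F_P(\cdot,\eta)$ with respect to (12) and using (9), we get $\Delta_P(\sigma_P,\eta)\le\tau$ on $[a,b]$. Integrating $M_P$, we get

$$\Gamma_P(\sigma_P)\ge(1-\delta)^3\sum_{n\ge1}w_nv_{r_n}(P)-\tau,$$

which implies (5). □

For $\tau=0$, formula (12) has a simple meaning. Apart from the factor $1-\delta$, the decision is distributed as if the robust solution were withdrawn whenever $A_N$ fails. The rule achieves this from a finite sample, although $A_N$ depends on infinitely many observations.

Very little randomness in the sample size is needed.

**Corollary 1** *For every $n\ge2$ there is a safe rule with $\mathbb E[N]=n+\frac12$ such that, for all $P\in\mathcal P$,*

$$\Gamma_P(\sigma_P)\ge\Big(1-\frac1n\Big)v_r(P),\qquad r=C_1\sqrt{\frac{\ln(Kn)}n}.$$

*Proof* Let $N$ take the values $2^jn$, $j\ge0$, with $\mathbb P(N\ge2^jn)=4^{-j}/n$ for $j\ge1$. Then

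$$\mathbb E[N]=n+\sum_{j\ge1}2^{j-1}4^{-j}=n+\tfrac12.$$

For $t>n$ we have $T(t)\ge n/(4t^2)$. Thus, with $\tau=0$, the radius $R_n$ is at most an absolute constant times $\sqrt{\ln(Kn)/n}$. Apply Theorem 1 with $\varepsilon=1/n$, and note that $r_N\le r_n$. □

We can now compare with the deterministic solutions of problem (2).

**Corollary 2** *Let $Z\subset\mathbb R^k$ be a convex body, and let $G$ and $H$ be concave in $z$. Assume that $\pi$ is at least $\beta>0$ times the uniform distribution on $Z$. For every $n\ge2$ there is a safe rule with $\mathbb E[N]=n+\frac12$ and the following property. Whenever $P$ admits $\tilde z\in Z$ and $\gamma>0$ with $\Delta_P(\delta_{\tilde z},\eta)\le-\gamma$ on $[a,b]$,*

$$\mathbb E_P[H(\hat z,\xi_0)]\ge\sup\{M_P(z):\delta_z\text{ is feasible under }P\}-\frac{C_2}\gamma\sqrt{\frac{k\ln n+\ln(1/\beta)}n}.$$

*Proof* Use Corollary 1 with $K=n^k/\beta$, and put $s=(2r+1/n)/\gamma$. Necessarily $\gamma\le1$. We may assume that $s\le1$, since otherwise the bound is trivial.

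Let $\delta_z$ be feasible, and let $z'=(1-s)z+s\tilde z$. The uniform distribution $\sigma$ on $(1-\frac1n)z'+\frac1nZ$ belongs to $\mathcal S$. On its support, concavity and nonnegativity show that $G$ and $H$ are at least their values at $z'$ minus $1/n$. Hence

$$\Delta_P(\sigma,\eta)\le-s\gamma+\tfrac1n=-2r\ \text{ on }[a,b],\qquad\Gamma_P(\sigma)\ge\Gamma_P(\delta_z)-s-\tfrac1n.$$

By Proposition 2(i), $\sigma$ is feasible in (4), and $v_r(P)\ge\Gamma_P(\delta_z)-2s$. Thus $\Gamma_P(\sigma_P)\ge\Gamma_P(\delta_z)-3s$. □

The rule does not depend on $\gamma$, and it remains safe under distributions that violate the Slater condition.

## 5 Safe rules: necessary conditions

From now on, $N$ may depend on the observations. We say that a rule *has tail at most* $T$ if $\mathbb P_P(N\ge n)\le T(n)$ for all $n$ and all $P\in\mathcal P$.

**Definition 3** The model is *unrestricted* if $Z$ is finite and, for every function $g:Z\to[0,1]$, some $\xi\in\Xi$ satisfies $G(\cdot,\xi)=H(\cdot,\xi)=g$.

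This is the case in which only the bounds on the outcomes are known. The first necessary conditions require less.

**Definition 4** The benchmark is *stably efficient* at $P^*\in\mathcal P$ if there is $p_0\in(0,1)$ such that, for all $P\in\mathcal P$ and $p\in[0,p_0]$, the only randomized decision feasible under $(1-p)P^*+pP$ is $\pi$.

For two decisions, it suffices that the difference of their functions $F_{P^*}(z,\cdot)$ takes both signs on $[a,b]$.

**Proposition 3** *In an unrestricted model, every benchmark is stably efficient at some $P^*$.*

*Proof* Let $Z=\{1,\dots,k\}$, and choose $k$ disjoint intervals $[\eta_i-h,\eta_i+h]$ in $(a,b)$. Under $P^*$ an index $i$ is drawn uniformly. Decision $i$ yields $\eta_i\pm h$ with equal probabilities, and all other decisions yield $\eta_i$.

The function $(\eta_j-\cdot)_+$ is affine on each interval other than the $j$th. Therefore

$$\Delta_{P^*}(\sigma,\eta_j)=\frac h{2k}\big(\sigma(j)-\pi(j)\big).$$

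Suppose that $m=\sum_z(\sigma(z)-\pi(z))_+>0$. Choose $j$ with $\sigma(j)-\pi(j)\ge m/k$. Since $|\Delta_P(\sigma,\eta_j)|\le m$ for every $P$, the excess shortfall at $\eta_j$ under $(1-p)P^*+pP$ is at least

$$m\Big(\frac{(1-p)h}{2k^2}-p\Big).$$

This is positive for $p\le h/(4k^2)$. □

Near $P^*$, a safe rule must reproduce $\pi$ exactly. The next lemma shows how far such a restriction propagates. For $\lambda\ge4$ we define

$$\omega(t)=\ln\frac1{T_\tau(t)},\qquad J(\lambda)=\int_1^\infty\sqrt{\omega(t)}\ \mathbb 1_{\{\omega(t)\ge4\lambda\}}\,\frac{dt}{t^{3/2}}.$$

Splitting the integrand of $R_m$, we obtain

$$R_m\le2\sqrt{\frac{\ln K}m}+4\sqrt{\frac\lambda m}+J(\lambda),\qquad m\ge1. \tag{13}$$

**Lemma 2** *Consider a rule with tail at most $T$, measures $P_0,P_1\in\mathcal P$, and a measurable set $B\subset Z$. Put*

$$P_p=(1-p)P_0+pP_1,\qquad f(p)=\sigma_{P_p}(B)-\pi(B).$$

*Then $f$ is continuous on $[0,1]$. Suppose that $0<2\kappa\le x\le1-2\kappa$ and that $|f|\le\tau^{1/4}$ on $[x-\kappa,x]$. Then for every $\lambda\ge4$,*

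$$|f(p)|\le e^{-\lambda/4}\quad\text{whenever}\quad x<p\le x+\frac\kappa{100}\min\{1,J(\lambda)\}.$$

*Proof* *Step 1: polynomial approximation.* For an integer $t\ge1$ let

$$f_t(p)=\mathbb E_{P_p}\big[(\mathbb 1_{\{\hat z\in B\}}-\pi(B))\mathbb 1_{\{N\le t\}}\big].$$

Then $|f-f_t|\le T(t+1)$ on $[0,1]$. Expanding the product measure $P_p^{\otimes t}$ gives

$$f_t(p)=\sum_{S\subset\{1,\dots,t\}}c_S\,p^{|S|}(1-p)^{t-|S|},\qquad|c_S|\le1.$$

Thus $f$ is a uniform limit of polynomials, and it is continuous. For complex $u$ with $\kappa\le\operatorname{Re}u\le1-\kappa$, we have $|u|+|1-u|\le1+(\operatorname{Im}u)^2/\kappa$. Hence

$$|f_t(u)|\le\big(|u|+|1-u|\big)^t\le\exp\big(t(\operatorname{Im}u)^2/\kappa\big). \tag{14}$$

*Step 2: one step of propagation.* For $i\ge0$ put $\lambda_i=4^i\lambda$. Let $t_i$ be the smallest integer $t\ge1$ with $T(t+1)\le e^{-\lambda_i}$, and set

$$h_i=\frac\kappa2\min\big\{1,\sqrt{\lambda_i/t_i}\big\}.$$

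We claim that for $y\in[x,x+\kappa/2]$,

$$|f|\le e^{-\lambda_i}\text{ on }[x-\kappa,y]\quad\Longrightarrow\quad|f|\le e^{-\lambda_i/4}\text{ on }[x-\kappa,\,y+h_i/6]. \tag{15}$$

By (14), $|f_{t_i}|\le e^{\lambda_i/4}$ on the disk $|u-y|\le h_i$. By the hypothesis of (15), $|f_{t_i}|\le2e^{-\lambda_i}$ on the segment $[y-h_i,y]$.

Consider the disk slit along this segment. The map $u\mapsto\sqrt{(u-y)/h_i}$ sends it onto a half-disk, and shows that the harmonic measure of the slit at $y+sh_i$ equals

$$\theta=1-\frac4\pi\arctan\sqrt s.$$

For $0<s\le1/6$ we have $\theta\ge1/2$. By the two-constants theorem [19, Sect. 4.3], a holomorphic function bounded by $m$ on the slit and by $M\ge m$ on the disk is bounded by $m^\theta M^{1-\theta}$ at this point. It follows that on $[y,y+h_i/6]$,

$$|f|\le\sqrt2\,e^{-3\lambda_i/8}+e^{-\lambda_i}\le e^{-\lambda_i/4}.$$

The last inequality uses $\lambda_i\ge4$. This proves (15).

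*Step 3: iteration.* Let $I$ be the set of all $i\ge0$ with $\tau^{1/4}\le e^{-\lambda_i}$. For any $k\in I$, we may start at $y=x$ and apply (15) successively for $i=k,k-1,\dots,0$. We conclude that

$$|f(p)|\le e^{-\lambda/4}\quad\text{for}\quad x\le p\le x+\min\Big\{\frac\kappa2,\ \frac16\sum_{i=0}^kh_i\Big\}. \tag{16}$$

If $t>1$ and $\omega(t)\ge\lambda_{i+1}$, then $i\in I$ and $t>t_i$. Consequently, for $t>1$,

$$\sqrt{\omega(t)}\ \mathbb 1_{\{\omega(t)\ge4\lambda\}}\le\sum_{i\in I}4\sqrt{\lambda_i}\ \mathbb 1_{\{t>t_i\}}.$$

This remains true when $\omega(t)=\infty$. Integration gives $J(\lambda)\le8\sum_{i\in I}\sqrt{\lambda_i/t_i}$, and therefore

$$\frac16\sum_{i\in I}h_i\ge\frac\kappa{96}\min\{1,J(\lambda)\}.$$

If $J(\lambda)=0$, there is nothing to prove. Otherwise (16), with $k\in I$ large enough, yields the assertion. □

**Theorem 2** *Let $\tau=0$, and assume that the benchmark is stably efficient at some $P^*$. Then every safe rule has the following properties.*

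(i) *The measure $\sigma_P$ is absolutely continuous with respect to $\pi$, for all $P\in\mathcal P$.*

(ii) *If the rule has tail at most $T$ and $R_1=\infty$, then $\sigma_P=\pi$ for all $P\in\mathcal P$.*

*Proof* Fix $P$ and a measurable set $B\subset Z$, and put $P_p=(1-p)P^*+pP$. Safety implies that $\sigma_{P_p}=\pi$ for $p\le p_0$.

If $\pi(B)=0$, Proposition 1 gives $\mathbb E_P[p_0^N\mathbb 1_{\{\hat z\in B\}}]=0$. Since $N$ is finite, (i) follows.

To prove (ii), let $f$ be as in Lemma 2. Let $x\ge p_0$ be the largest number such that $f=0$ on $[0,x]$. By (13), $J(\lambda)=\infty$ for every $\lambda$. If $x<1$, we apply Lemma 2 with $\kappa=\frac12\min\{x,1-x\}$ and let $\lambda\to\infty$. This gives $f=0$ on $(x,x+\kappa/100]$, a contradiction. Thus $f(1)=0$. □

**Corollary 3** *Assume that the model is unrestricted and that $\pi$ is not a unit mass. A safe rule with tail at most $T$ and with a positive gain under some distribution exists if and only if*

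$$\int_1^\infty\frac{\sqrt{\ln(1/T(t))}}{t^{3/2}}\,dt<\infty. \tag{17}$$

*In this case $N$ can be taken independent of the observations, with law $w$.*

*Proof* For $\tau=0$, condition (17) is equivalent to $R_1<\infty$. Necessity follows from Proposition 3 and Theorem 2.

For sufficiency, take $z_1$ with $0<\pi(z_1)<1$, and take $K$ so large that $K\pi(z)\ge1$ on the support of $\pi$. Let $P$ give the outcome $1$ to $z_1$ and $0$ to all other decisions. The decision $\delta_{z_1}$ shows that $v_r(P)>0$ for $r<1/2$. Under (17), infinitely many $w_n$ are positive and $r_n\to0$. The right hand side of (5) is therefore positive. □

For example, a tail of the form $\exp(-n/\ln^sn)$ satisfies (17) exactly when $s>2$.

We now determine what can be attained when no bound is placed on the sample size.

**Theorem 3** *Assume that the model is unrestricted and that $K\pi(z)\ge1$ on the support of $\pi$. Then for every $P\in\mathcal P$,*

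$$\sup_{\text{safe rules}}\Gamma_P(\sigma_P)=\lim_{r\downarrow0}v_r(P).$$

*The rules of Corollary 1 approach this value for all $P$, as $n\to\infty$.*

*Proof* In view of Corollary 1, it suffices to bound the gain of an arbitrary safe rule. We may assume that $\sigma_P\ne\pi$. Put

$$S=\{z:\sigma_P(z)>\pi(z)\},\qquad m=(\sigma_P-\pi)(S)>0.$$

Choose $\xi^*$ such that $G(\cdot,\xi^*)$ equals $0$ on $S$ and $1$ elsewhere. Let $\sigma^t$ be the law of $\hat z$ under $(1-t)P+t\delta_{\xi^*}$.

By Proposition 3 and Theorem 2(i), $\sigma^t\in\mathcal S$. By Proposition 1, $\liminf_{t\downarrow0}\sigma^t(z)\ge\sigma_P(z)$ for every $z$, and hence $\sigma^t\to\sigma_P$. Safety gives

$$(1-t)\Delta_P(\sigma^t,\eta)+t\eta\,(\sigma^t-\pi)(S)\le0,\qquad\eta\in[a,b].$$

For small $t>0$ it follows that

$$\Delta_P(\sigma^t,\eta)\le-tm\eta/2,\qquad\eta\in[a,b]. \tag{18}$$

By Proposition 2(i), $\sigma^t$ is feasible in (4) for $r\le tm/4$, and $\lim_{r\downarrow0}v_r(P)\ge\Gamma_P(\sigma^t)$. It remains to let $t\downarrow0$. □

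Under the Slater condition of Proposition 2(ii), the limit equals $v_0(P)$. Dominance under all distributions then costs nothing asymptotically.

On the other hand, suppose that $a=0$ and that $P(G(z,\xi)=0)=0$ for all $z$. Then $F_P(z,\eta)/\eta\to0$ as $\eta\downarrow0$, so (18) is impossible, and every safe rule has $\sigma_P=\pi$. The restriction of the thresholds, made in [7] for the sake of a constraint qualification, is thus also statistically necessary for such distributions. A related obstruction to testing dominance is described in [5].

## 6 Optimality of the radius

Since $R_n\ge2\sqrt{(\ln2)/n}$, Theorem 1 provides, when $R_1<\infty$, a single $\tau$-safe rule such that

$$\Gamma_P(\sigma_P)\ge(1-\varepsilon)\,W(r/C)\,v_r(P)-\tau\quad\text{for all }r>0\text{ and }P\in\mathcal P. \tag{19}$$

Here $C$ depends only on $\varepsilon$. The following theorem gives a bound of the same form in the opposite direction.

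**Theorem 4** *Assume that the model is unrestricted and that $\pi$ is not a unit mass. Let $\alpha\le1/2$ be the smallest positive value of $\pi(z)$, and let $K=1/\alpha$. For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$ and $b-a$, with the following property. If $0<r\le1/C$ and $0\le\tau\le\alpha r^2$, then there is $P\in\mathcal P$ with $v_r(P)\ge(b-a)/8$ such that every $\tau$-safe rule with tail at most $T$ satisfies*

$$\Gamma_P(\sigma_P)\le\Big(\frac{W(Cr)}{1-\alpha}+\varepsilon\Big)v_r(P). \tag{20}$$

*Proof* Put

$$c=\frac{a+b}2,\qquad\kappa=\frac{b-a}{16},\qquad\delta=\frac\varepsilon7,\qquad\lambda=4\ln\frac1\delta,$$

$$C=\frac{14+32\sqrt\lambda}\delta+\frac{300}\kappa+\frac1{\kappa^2}+\frac1{\delta\kappa}.$$

*Step 1: a family of distributions.* Choose $z_1$ with $\pi(z_1)=\alpha$. We use only scenarios in which $G=H$. Under $P_i$, $i=0,1$, decision $z_1$ yields $i$, and all other decisions yield a common outcome, equal to $0$ or $c$ with equal probabilities. Let

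$$P_p=(1-p)P_0+pP_1,\qquad f(p)=\sigma_{P_p}(z_1)-\alpha.$$

We take $P=P_{p^*}$, where $p^*=\frac12+2r$. Put $g=(1-c)/2\ge4\kappa$. For $z\ne z_1$ and $\eta\in[0,1]$,

$$F_P(z,\eta)-F_P(z_1,\eta)\ge2r\eta,\qquad M_P(z_1)-M_P(z)=g+2r.$$

Since $d$ is the maximum of $d_z$ over the support of $\pi$, the decision $\delta_{z_1}$ is feasible in (4), and

$$v_r(P)\ge(1-\alpha)g\ge\frac{b-a}8,\qquad\Gamma_P(\sigma_P)=f(p^*)(g+2r). \tag{21}$$

*Step 2: the restriction imposed by safety.* For $p=\frac12-s$, the $\tau$-safety condition reads

$$f(p)\Big(s\eta-\frac12(\eta-c)_+\Big)\le\tau,\qquad\eta\in[a,b].$$

Let $r\le s\le r+\kappa$, so that $s\le2\kappa$. The choice $\eta=c$ gives $f(p)\le\tau/(8\kappa r)$, and the choice $\eta=b$ gives $-f(p)\le\tau/(2\kappa)$.

With $x=\frac12-r$, we conclude that $|f|\le\tau/(\kappa r)$ on $[x-\kappa,x]$. Because $\tau\le\alpha r^2$ and $r\le\min\{\kappa^2,\delta\kappa\}$,

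$$|f|\le\min\{\alpha\delta,\ \tau^{1/4}\}\quad\text{on }[x-\kappa,x]. \tag{22}$$

*Step 3: passing from $x$ to $p^*=x+3r$.* We show that

$$f(p^*)\le W(Cr)+3\delta. \tag{23}$$

Note that $300r/\kappa\le1$. If $J(\lambda)\ge300r/\kappa$, then (22) and Lemma 2 give $|f(p^*)|\le\delta$, and (23) holds.

Suppose now that $J(\lambda)<300r/\kappa$. By (13), $R_1<\infty$. Let $m\ge0$ be the largest integer with $R_m>Cr$. Then $W(Cr)=T(m+1)$. We claim that

$$40mr^2\le\delta^2\ln K. \tag{24}$$

Otherwise $m\ge1$, $\sqrt{(\ln K)/m}\le7r/\delta$, and, as $K\ge2$, also $1/\sqrt m\le8r/\delta$. Then (13) gives $R_m\le Cr$, a contradiction.

Let $L$ be the density of $P_{p^*}^{\otimes m}$ with respect to $P_x^{\otimes m}$. Since $7/16\le x\le1/2$, inequality (24) yields

$$\mathbb E_{P_x}[(L-1)^2]=\Big(1+\frac{9r^2}{x(1-x)}\Big)^m-1\le K^{\delta^2}-1\le\delta^2K.$$

The conditional probability of the event $E=\{N\le m,\ \hat z=z_1\}$ depends only on the first $m$ observations. By (22), $\mathbb P_{P_x}(E)\le\alpha(1+\delta)$. The Cauchy–Schwarz inequality gives

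$$\mathbb P_{P_{p^*}}(E)\le\alpha(1+\delta)+\sqrt{2\alpha\delta^2K}\le\alpha+3\delta.$$

Adding the bound $\mathbb P_{P_{p^*}}(N>m)\le T(m+1)$, we obtain (23).

Finally, $f(p^*)\le1-\alpha$ and $2r\le\delta g$. Relations (21) and (23) imply that

$$\Gamma_P(\sigma_P)\le\Big(\frac{W(Cr)+3\delta}{1-\alpha}+\delta\Big)(1-\alpha)g\le\Big(\frac{W(Cr)}{1-\alpha}+7\delta\Big)v_r(P),$$

which is (20). □

Let us evaluate the radius for three laws with a typical sample size, or horizon, $m\ge1$. We take $0<\tau\le1/16$.

| Law of $N$ | $T(n)$ | Order of $R_m$ |
|---|---|---|
| Fixed | $\mathbb 1_{\{n\le m\}}$ | $\big(\sqrt{\ln K}+\sqrt{\ln(1/\tau)}\big)/\sqrt m$ |
| Geometric | $e^{-n/m}$ | $\big(\sqrt{\ln K}+\ln\ln(1/\tau)\big)/\sqrt m$ |
| Polynomial | $(1+n/m)^{-2}$ | $\sqrt{\ln K}/\sqrt m$, also for $\tau=0$ |

The second line follows from the identity

$$\int_m^\infty\sqrt{\min\{t/m,\ln(1/\tau)\}}\ \frac{dt}{t^{3/2}}=\frac{2+\ln\ln(1/\tau)}{\sqrt m}.$$

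In each case $W(R_m)\ge T(m)\ge1/4$. By (19), a constant fraction of the robust value is attained, up to the term $\tau$, at a constant multiple of $R_m$.

A change of variables gives $R_{km}\ge R_m/\sqrt k$ for integers $k\ge1$. Thus $W(r)\le T(km)$ for $r<R_m/\sqrt k$, and $T(km)\to0$ as $k\to\infty$, uniformly in $m$. Under the assumptions of Theorem 4, the fraction that can be guaranteed is therefore arbitrarily small at a sufficiently small multiple of $R_m$. In this sense all three orders are optimal.

## References

1. Arnold, S., Choe, Y.J., Scarsini, M., Tsetlin, I.: Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851 (2026)
2. Börgers, T., Morales, A.J., Sarin, R.: Expedient and monotone learning rules. Econometrica **72**, 383–405 (2004)
3. Borichev, A., Nazarov, F., Sodin, M.: Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions. Math. Scand. **95**, 44–58 (2004)
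4. Dantzig, G.B.: On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. Ann. Math. Stat. **11**, 186–192 (1940)
5. Davidson, R., Duclos, J.-Y.: Testing for restricted stochastic dominance. Econom. Rev. **32**, 84–125 (2013)
6. Dentcheva, D., Ruszczyński, A.: Optimization with stochastic dominance constraints. SIAM J. Optim. **14**, 548–566 (2003)
7. Dentcheva, D., Ruszczyński, A.: Robust stochastic dominance and its application to risk-averse optimization. Math. Program. **123**, 85–100 (2010)
8. Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R.: Bernoulli factories and black-box reductions in mechanism design. J. ACM **68**(2) (2021)
9. Gnedenko, B.V., Korolyuk, V.S.: On the maximum discrepancy between two empirical distributions. Dokl. Akad. Nauk SSSR **80**, 525–528 (1951, in Russian)
10. Guo, S., Xu, H., Zhang, L.: Probability approximation schemes for stochastic programs with distributionally robust second-order dominance constraints. Optim. Methods Softw. **32**, 770–789 (2017)
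11. Haskell, W.B., Jain, R.: Stochastic dominance-constrained Markov decision processes. SIAM J. Control Optim. **51**, 273–303 (2013)
12. Hu, J., Homem-de-Mello, T., Mehrotra, S.: Sample average approximation of stochastic dominance constrained programs. Math. Program. **133**, 171–201 (2012)
13. Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Trans. Model. Comput. Simul. **4**, 213–219 (1994)
14. Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G.O.: Simulating events of unknown probabilities via reverse time martingales. Random Struct. Algorithms **38**, 441–452 (2011)
15. Lehmann, E.L.: Testing multiparameter hypotheses. Ann. Math. Stat. **23**, 541–552 (1952)
16. Mei, Y., Liu, J., Chen, Z.: Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. SIAM J. Optim. **32**, 715–738 (2022)
17. Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. **15**, 93–115 (2005)
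18. Peng, C., Delage, E.: Data-driven optimization with distributionally robust second order stochastic dominance constraints. Oper. Res. **72**, 1298–1316 (2024)
19. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
20. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. **63**, 1026–1043 (2015)
21. Stein, C.: A two-sample test for a linear hypothesis whose power is independent of the variance. Ann. Math. Stat. **16**, 243–258 (1945)
22. Thomas, P.S., Theocharous, G., Ghavamzadeh, M.: High confidence policy improvement. In: Proceedings of the 32nd International Conference on Machine Learning, pp. 2380–2388 (2015)
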